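# Recursively Feasible Data-Driven Predictive Control of Nonlinear Systems with Unknown Output Map using Two-Sided Reachability Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies reachability analysis and predictive control under bounded noise when both the dynamics and the output map are unknown. Neither continuity nor observability is required. We assume known bounds on the size and dimension of the state. We also assume that the data cover, within a radius $\delta$, the input-output trajectories of length at most $T$ that arise when the process noise set is enlarged by a margin $\rho>0$. For every $T\ge1$, the learning phase then over-approximates the output reachable sets at all times. Once $T$ reaches a finite threshold, the learned sets are also contained in those of the true system with perturbations of size $2\rho$ and $2\delta$. The resulting controller is recursively feasible. Above the threshold, it is feasible whenever some output-feedback law enforces the constraints on that perturbed system. In state dimension $n_x\ge2$, the logarithm of the threshold is $O(\rho^{-(n_x-1)})$ for a full-dimensional process noise zonotope and $O(\rho^{-(n_x-1)/2})$ for an ellipsoid. Smooth examples show that both orders are optimal for $\delta\le\rho$ when no noise statistics are available. The algorithms are enumerative and are not computationally efficient.

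## 1. Introduction

A predictive controller can enforce hard constraints only if its predictions contain every output that the plant may produce. It can find an admissible input only if they do not contain much more. When data replace the model, both properties must be derived from finitely many finite experiments, although the controller runs indefinitely.

For linear systems, the fundamental lemma [2] shows that finite data can represent all trajectories of a given length. Bounded noise is handled by zonotopic reachable sets in [3], and an unknown output matrix by an autoregressive representation in [4].

Farjadnia et al. [1] extend the zonotopic approach to twice continuously differentiable dynamics. Given the output matrix, Lipschitz constants and a covering radius of the data, their Theorem 1 states that the learned sets over-approximate the reachable sets. Their Theorem 2 deduces constraint satisfaction, provided that the optimization is feasible at every step. The conservatism is not bounded, and they leave open both the case of an unknown output map and necessary and sufficient conditions for recursive feasibility.

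Other deterministic guarantees for nonlinear systems use a measured state [5], a finite-lag input-output model [6–8], uniform observability [9], or monotonicity [10]. Probabilistic approaches include chance-constrained reachability [11], scenario-based estimation with a known sensor map [12], and Bayesian inference of latent states [13]. Closest to our data model, Coppola et al. [14] build the $\ell$-complete abstractions of [15] from sampled trajectories of a noise-free system. Their guarantees are probabilistic and need further knowledge of the dynamics beyond the sampled horizon. To our knowledge, no earlier result encloses the reachable sets from both sides, at all times, for a general noisy system with hidden state.

In this paper, we obtain such an enclosure for systems with bounded state. We assume that the data cover the trajectories of length at most $T$ under slightly enlarged process noise. For $T=1$, this follows from the hypotheses of [1]. For larger $T$, it is a stronger requirement on the data.

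The method has a learning phase, which keeps every small automaton whose short paths stay near the data, and a control phase, which solves a safety game on these automata. Several tools are classical. Absorbing discretization errors into the disturbance is due to robustly complete abstraction [16]. Bounding experiment lengths by counting states goes back to Moore [17], and the game is solved by the fixed-point and subset constructions of [18–20]. Our lower bound uses the automata-theoretic device of checking a long computation through local tests [21, 22].

There are three contributions. First, Theorem 1 proves over-approximation for an arbitrary unknown output map, and adds a reverse inclusion, up to small perturbations, when $T$ reaches a finite threshold. Second, Theorem 2 replaces feasibility at every step by feasibility at the first step. Above the threshold, it gives a necessary and a sufficient condition for feasibility that differ only by those perturbations. Third, Theorem 3 shows that the threshold is optimal up to a constant factor in its logarithm. This holds in dimension at least two, for full-dimensional zonotopic or ellipsoidal process noise whose diameter is less than the state bound.

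Section 2 states the problem, and Section 3 presents the two phases. Section 4 constructs the worst-case example, and Section 5 concludes.

## 2. Preliminaries and Problem Statement

### 2.1. Notations

We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, and $\mathbb B$ for the closed unit ball. Distances, diameters and Lipschitz constants refer to this norm. Sums of sets are Minkowski sums, and $[m]=\{1,\dots,m\}$.

A *record* of length $t\ge0$ is a vector
$$z=(y(0),u(0),\dots,u(t-1),y(t))$$
with outputs in $\mathbb R^{n_y}$ and inputs in a given nonempty compact set $\mathcal Z_u\subset\mathbb R^{n_u}$. Only records of equal length are compared. A *window* is the part of a record between two output instants.

### 2.2. Set Representations

**Definition 1 (Type).** A set with nonempty interior has *type* $\gamma=1$ if it is a zonotope (an affine image of a cube), and type $\gamma=1/2$ if it is an ellipsoid.

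Sets of records are represented as follows. Let $\mathsf U$ and $\mathsf Y$ be finite families of disjoint input cells and disjoint output cells.

**Definition 2 (Automaton).** An *automaton* on $[m]$ is a pair $G=(O,E)$ with $O\subseteq[m]\times\mathsf Y$ and $E\subseteq O\times\mathsf U\times[m]$. A *path* of length $t$ is a sequence with $(i_k,Y_k,U_k,i_{k+1})\in E$ for $0\le k<t$ and $(i_t,Y_t)\in O$. Its *word* is the set of records $Y_0\times U_0\times\dots\times U_{t-1}\times Y_t$.

We use two published covering bounds.

**Lemma 1 ([23, 24]).** For $d\ge1$ and $\Lambda>0$, there is a constant $C$ such that the following holds for all $0<\epsilon\le1$. The $\Lambda$-Lipschitz functions $[-1,1]^d\to[-\Lambda,\Lambda]$ can be covered by $\exp(C\epsilon^{-d})$ balls of radius $\epsilon$ in the supremum norm. The convex ones among them can be covered by $\exp(C\epsilon^{-d/2})$ such balls.

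### 2.3. Problem Statement

The plant is
$$x(k+1)=f(x(k),u(k))+w(k),\qquad y(k)=h(x(k))+v(k),\tag{1}$$
with $x(k)\in\mathcal X\subset\mathbb R^{n_x}$ and $u(k)\in\mathcal Z_u$. The maps $f$ and $h$ are unknown and arbitrary. The noises take values in nonempty compact sets $\mathcal Z_w$ and $\mathcal Z_v$, of diameters $d_w$ and $d_v$. The constraints are
$$u(k)\in\mathcal U_k,\qquad y(k+1)\in\mathcal Y_{k+1},\tag{2}$$
where $\emptyset\ne\mathcal U_k\subseteq\mathcal Z_u$.

An *$\alpha$-run* is a finite solution of (1) with states in $\mathcal X$, any initial state, $w(k)\in\mathcal Z_w+\alpha\mathbb B$ and $v(k)\in\mathcal Z_v$. Let $\mathcal B(\alpha,\beta)$ be the set of records, of any length, that lie within $\beta$ of the record of an $\alpha$-run. Thus $\mathcal B(0,0)$ is the exact behavior.

**Definition 3 (Output reachable set).** Fix a record $z$ of length $t$ and $k$ further inputs. For a set $\mathcal B$ of records, $\mathcal R^y_{t+k|t}[\mathcal B]$ is the set of final outputs of the records in $\mathcal B$ of length $t+k$ that extend $z$ with these inputs. We write $\mathcal R^y_{t+k|t}(\alpha,\beta)$ when $\mathcal B=\mathcal B(\alpha,\beta)$, and $\mathcal R^y_{t+k|t}$ for the exact set.

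Taking $t=0$ and forming unions over initial outputs and inputs gives reachable sets from an initial output set, as in [1].

**Definition 4 (Enforceability).** Let $z$ be a record of length $t_0$. The constraints are *enforceable on $\mathcal B$ from $z$* if there is a map $\kappa$ with two properties. It assigns an input in $\mathcal U_k$ to each record of length $k\ge t_0$. Every record in $\mathcal B$ that extends $z$ using the inputs prescribed by $\kappa$ satisfies (2) for $k\ge t_0$.

The map $\kappa$ may depend on $f$ and $h$ and use unlimited memory. It is the benchmark for our controller.

### 2.4. Main Assumptions

**Assumption 1.** The state remains in $\mathcal X\subseteq\eta\mathbb B$. The bound $\eta>0$ and an integer $n\ge n_x$ are known.

The data $D$ form a finite set of records, such as the windows of the measured trajectories.

**Assumption 2.** For known $T\ge1$, $\rho\in(0,1]$ and $\delta>0$, we have $D\subseteq\mathcal B(\rho,0)$, and every record in $\mathcal B(\rho,0)$ of length at most $T$ is within $\delta$ of a member of $D$.

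The next lemma gives three sufficient conditions. The first is the setting of [1]. The second allows arbitrary causal bounded noise, and the third tests the plant at a slightly higher noise level than it meets in operation.

**Lemma 2.** Let Assumption 1 hold and $\rho\in(0,1]$.

**(a)** Let $h(x)=Hx$, let $f$ be $L$-Lipschitz, and let $D$ consist of the windows of finitely many $0$-runs. Suppose that every point of $\mathcal X\times\mathcal Z_u$ is within $\delta_0$ of a pair $(x(k),u(k))$ of these runs. Then Assumption 2 holds with $T=1$ and
$$\delta=\delta_0+\|H\|\big((1+L)\delta_0+d_w+\rho\big)+d_v .$$

**(b)** Let $h$ be $L_h$-Lipschitz. Suppose that for some $\Delta$, every $\rho$-run $(\bar x,\bar u)$ admits measurable feedbacks $\kappa_k:\mathcal X\to\mathcal Z_u$, which need not be known, such that all $0$-runs with $\|x(0)-\bar x(0)\|\le\rho$ and $\|u(k)-\kappa_k(x(k))\|\le\rho$ stay within $\Delta$ of $(\bar x,\bar u)$. Let the experiments be $0$-runs of length $T$. Suppose that each initial state and each input falls within $\rho$ of any given point of $\mathcal X$, respectively $\mathcal Z_u$, with probability at least $p>0$. This probability is conditional on the past, which for an input includes the current state. Then, almost surely, the windows of finitely many experiments satisfy Assumption 2 with $\delta=(1+L_h)\Delta+d_v+\rho$.

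**(c)** Let $f,h$ be continuous, and let $\mathcal X$ be compact with $f(\mathcal X\times\mathcal Z_u)+\mathcal Z_w+\rho\mathbb B\subseteq\mathcal X$. Let the experiments be i.i.d. $\rho$-runs of length $T$ whose initial state, inputs and noises have a joint law of full support. Then, for every $\delta>0$, the windows of finitely many experiments almost surely satisfy Assumption 2.

*Proof.* For (a), compare a $\rho$-run of length one with a sampled transition whose pair $(x,u)$ is within $\delta_0$. The inputs differ by at most $\delta_0$, the first outputs by at most $\|H\|\delta_0+d_v$, and the second outputs by at most $\|H\|(L\delta_0+d_w+\rho)+d_v$. The estimate for the first output also covers length zero.

In (b) and (c), the records to be covered form a bounded set. For (b), take a finite $\rho$-net within this set. Each experiment tracks the run behind a given net point with conditional probability at least $p^{T+1}$. When it does, one of its prefixes is within $(1+L_h)\Delta+d_v$ of that point.

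For (c), take a finite $\delta/2$-net. By invariance, continuity and full support, each experiment has a prefix within $\delta/2$ of a given net point with a fixed positive probability. In both cases, every net point is almost surely matched eventually. ∎

## 3. Robust Data-driven Predictive Control

The learning phase is executed once, and the control phase at every time step. Neither uses $f$, $h$, $\mathcal X$ or the noise sets.

### 3.1. Learning Phase

Set $m=\lceil2\eta/\rho\rceil^n$. For the analysis, partition $\mathcal X$ into possibly empty sets $X_1,\dots,X_m$ of diameter at most $\rho$. The required record length depends on how many essentially different sets of states can arise once process noise has been added.

**Lemma 3.** Let Assumption 1 hold and $\rho\in(0,1]$. There is a map $\mathrm{rd}$ from subsets of $\mathbb R^{n_x}$ to subsets of $\mathcal X$, taking $M\le2^m$ values, such that
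$$\mathcal X\cap(A+\mathcal Z_w)\subseteq\mathrm{rd}(A)\subseteq A+\mathcal Z_w+\rho\mathbb B\quad\text{for all }A.\tag{3}$$
If $n_x\ge2$ and $\mathcal Z_w$ has type $\gamma$, one can also ensure $M\le\exp(C\rho^{-\gamma(n_x-1)})$, where $C$ depends only on $n_x$, $\eta$ and $\mathcal Z_w$.

*Proof.* For the first bound, let $\mathrm{rd}(A)$ be the union of the sets $X_i$ that meet $A+\mathcal Z_w$.

For the second, translate $A$ and $\mathcal Z_w$ in opposite directions so that $2r\mathbb B\subseteq\mathcal Z_w\subseteq R\mathbb B$ with $r>0$. Discard the points of $A$ outside $(\eta+R)\mathbb B$, which do not contribute to the left side of (3). Cover this cube by $J$ cubes $b_j+r\mathbb B$, where $J$ does not depend on $\rho$, and put $A_j=A\cap(b_j+r\mathbb B)$.

For $a\in A_j$, the convex body $K_a=a-b_j+\mathcal Z_w$ lies between $r\mathbb B$ and $2R\mathbb B$. Its gauge is therefore $1/r$-Lipschitz and at least $1/(2R)$ on $\partial\mathbb B$. The reciprocal of the gauge is the radial function
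$$\varrho_a(\theta)=\max\{\lambda:\lambda\theta\in K_a\},\qquad\theta\in\partial\mathbb B.$$
It is bounded by $2R$ and is $4R^2/r$-Lipschitz. For nonempty $A_j$, the same holds for $\bar\varrho_j=\sup_{a\in A_j}\varrho_a$.

If $\mathcal Z_w$ is an ellipsoid, $\varrho_a(\theta)$ is the simple positive root of a quadratic equation. It is smooth in $(a-b_j,\theta)$ near the compact set $r\mathbb B\times\partial\mathbb B$. Hence, for a uniform constant $\Lambda$, each function $\varrho_a+\Lambda\|\theta\|_2^2$ is convex on each facet of $\mathbb B$. So is their supremum $\bar\varrho_j+\Lambda\|\theta\|_2^2$.

In both cases, Lemma 1 gives, for each of the $2n_x$ facets, a fixed list of $\exp(C'\rho^{-\gamma(n_x-1)})$ functions. One of them, $g$, satisfies $|g-\bar\varrho_j|\le\rho/4$ on that facet. Let $P_j$ consist of the points $b_j+\lambda\theta$ with $0\le\lambda\le g(\theta)+\rho/4$, over all facets. Then $A_j+\mathcal Z_w\subseteq P_j$.

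Conversely, a point of $P_j$ has $\lambda\le\bar\varrho_j(\theta)+\rho/2<\varrho_a(\theta)+\rho$ for some $a\in A_j$. It therefore lies in $a+\mathcal Z_w+\rho\mathbb B$.

Put $P_j=\emptyset$ when $A_j=\emptyset$, and let $\mathrm{rd}(A)=\mathcal X\cap\bigcup_jP_j$. This map satisfies (3) and takes at most $(1+\exp(C'\rho^{-\gamma(n_x-1)}))^{2n_xJ}$ values. Of the two maps, use the one with fewer values. ∎

> **Algorithm 1: Reachability Analysis from Covering Records**
>
> **Input:** $D$, $T$, $\rho$, $\delta$, $\eta$, $n$.
>
> 1. Partition $\mathcal Z_u$ into a finite family $\mathsf U$ of cells of diameter at most $\delta$.
> 2. Partition $\mathbb R^{n_y}$ into half-open cubes of side $\delta$. Let $\mathsf Y$ consist of those containing a point within $\delta$ of an output in $D$.
> 3. Call a word *supported* if it contains a record within $\delta$ of a member of $D$.
> 4. Let $\mathcal G$ be the set of automata on $[m]$ in which every path of length at most $T$ has a supported word.
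> 5. Let $\hat{\mathcal B}$ be the union of the words of all paths, of any length, in members of $\mathcal G$.
>
> **Output:** $\mathcal G$ and the sets $\hat{\mathcal R}^y_{t+k|t}=\mathcal R^y_{t+k|t}[\hat{\mathcal B}]$.

Line 4 involves finitely many checks. An $\ell$-complete abstraction accepts a long record when each of its windows is plausible. Algorithm 1 additionally asks that one automaton with $m$ states explain the whole record, which is what removes the need for observability.

To describe short records as well, let $\omega_T$ be the supremum of the distances between the final states of two $\rho$-runs of length $T-1$ whose records are within $4\delta$ of each other. The algorithm does not need this number.

**Theorem 1.** Let Assumptions 1 and 2 hold, and set $T^\star=mM\le m2^m$.

**(a)** For every $T\ge1$, we have $\mathcal B(0,0)\subseteq\hat{\mathcal B}$.

**(b)** If $T\ge T^\star$, then $\hat{\mathcal B}\subseteq\mathcal B(2\rho,2\delta)$. Hence, for every time $t$, past record, horizon $k$ and input sequence,
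$$\mathcal R^y_{t+k|t}\subseteq\hat{\mathcal R}^y_{t+k|t}\subseteq\mathcal R^y_{t+k|t}(2\rho,2\delta).\tag{4}$$
If $n_x\ge2$ and $\mathcal Z_w$ has type $\gamma$, then $\log T^\star=O(\rho^{-\gamma(n_x-1)})$ for fixed $n$, $\eta$ and $\mathcal Z_w$.

**(c)** For every $T\ge1$, we have $\hat{\mathcal B}\subseteq\mathcal B(\rho+\omega_T,2\delta)$.

*Proof.* (a) Define an automaton $G^\circ=(O,E)$ as follows. Put $(i,Y)$ in $O$ if $h(x)+\mathcal Z_v$ meets $Y$ for some $x\in X_i$. Put $(i,Y,U,j)$ in $E$ if, for some $x\in X_i$ and $u\in U$,
$$(h(x)+\mathcal Z_v)\cap Y\ne\emptyset,\qquad(f(x,u)+\mathcal Z_w)\cap X_j\ne\emptyset .$$
By Assumption 2 at length zero, every possible output lies in a cell of $\mathsf Y$. Hence the record of every $0$-run lies in the word of a path of $G^\circ$.

Conversely, take a path of $G^\circ$ of length $t$. Choose witnesses $x(k),u(k),y(k)$ for its edges and $x(t),y(t)$ for its last pair. The set $X_{i_{k+1}}$ contains both $x(k+1)$ and a point of $f(x(k),u(k))+\mathcal Z_w$, so the witnesses form a $\rho$-run. If $t\le T$, the word is supported by Assumption 2. Thus $G^\circ\in\mathcal G$, which proves (a).

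(b) Words have diameter at most $\delta$. Every record in a supported word is therefore within $2\delta$ of a member of $D\subseteq\mathcal B(\rho,0)$. Consequently,
$$z\in\hat{\mathcal B}\text{ has length at most }T\quad\Longrightarrow\quad z\in\mathcal B(\rho,2\delta).\tag{5}$$

For any record $z$ of length $t$, define $S_0=\mathcal X$ and
$$\begin{aligned}
S_k'&=\{x\in S_k:\ y(k)\in h(x)+\mathcal Z_v+2\delta\mathbb B\},\\
S_{k+1}&=\mathrm{rd}\big(\{f(x,u):\ x\in S_k',\ u\in\mathcal Z_u,\ \|u-u(k)\|\le2\delta\}+\rho\mathbb B\big).
\end{aligned}$$
Say that $z$ *passes* if $S_t'\ne\emptyset$.

Every $z\in\mathcal B(\rho,2\delta)$ passes. Indeed, by induction and the left inclusion in (3), the state $x(k)$ of a witnessing run belongs to $S_k'$.

Every passing record belongs to $\mathcal B(2\rho,2\delta)$. To see this, choose $x(t)\in S_t'$ and work backward. The right inclusion in (3) provides $x(k)\in S_k'$ and an input $\tilde u(k)$ within $2\delta$ of $u(k)$ such that
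$$x(k+1)\in f(x(k),\tilde u(k))+\mathcal Z_w+2\rho\mathbb B .$$
The definition of $S_k'$ supplies outputs within $2\delta$ of $y(k)$.

It remains to show that every record in $\hat{\mathcal B}$ passes. Otherwise, take a shortest record $z\in\hat{\mathcal B}$ that fails. Let $i_0,\dots,i_t$ be the states of a path of some $G\in\mathcal G$ whose word contains $z$. By (5), $t>T\ge mM$. Hence $(i_k,S_k)=(i_l,S_l)$ for some $1\le k<l\le t$.

Delete $y(k),u(k),\dots,y(l-1),u(l-1)$ from $z$. Since $i_k=i_l$, the shorter record lies in the word of a path of $G$. Since $S_k=S_l$, it produces the same final set $S'_t=\emptyset$. This contradicts minimality.

The inclusions (4) follow from Definition 3, and the estimate of $T^\star$ follows from Lemma 3.

(c) Let $z\in\hat{\mathcal B}$ have length $t$. By (5), we may assume $t>T$. Every window of $z$ lies in $\hat{\mathcal B}$. For each $j=T,\dots,t$, (5) therefore gives a $\rho$-run on $[j-T,j]$ whose record is within $2\delta$ of the corresponding window.

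At time $k$, take the state, output and (for $k<t$) input from run number $\min\{\max\{k+1,T\},t\}$. If the number changes between times $k$ and $k+1$, it changes from $k+1$ to $k+2$. These two runs have records within $4\delta$ of each other on $[k+2-T,k+1]$. Their states at time $k+1$ thus differ by at most $\omega_T$. The assembled sequence is a $(\rho+\omega_T)$-run whose record is within $2\delta$ of $z$. ∎

By Lemma 2(a), part (a) applies under the hypotheses of [1]. If $H$ is also invertible, then $\omega_1\le\|H^{-1}\|(4\delta+d_v)$, so (c) already bounds the conservatism with the data used there.

If $f,h$ are continuous and $\mathcal X$ is compact, the sets $\mathcal R^y_{t+k|t}(\alpha,\beta)$ are compact and decrease to the exact set as $\alpha,\beta\downarrow0$. In the setting of Lemma 2(c), (4) therefore gives Hausdorff convergence as $\rho,\delta\to0$ with $T\ge T^\star$, for each measured past and input sequence. The sets in [1] retain the residual of an affine fit however many data are collected.

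**Remark 1.** We do not rely on [1, Theorem 1], whose correction term has too small a radius, $L_f\delta/2$, in the arXiv version. Take $f(x)=\sin(\pi x)/\pi$ on $[-1,1]$, with $H=1$, $\mathcal Z_u=\{0\}$, no noise, and samples at $-1,0,1$. Then $L_f=1$, the covering radius is $1/2$, and the predicted set is $[-1/4,1/4]$. It misses $f(1/2)=1/\pi$.

### 3.2. Control Phase

For a record $z$, let $I(z)$ be the set of triples $(G,i,Y)$ such that $G\in\mathcal G$ has a path ending in $(i,Y)$ whose word contains $z$. These *information states* belong to the finite set $\mathcal I$ of all subsets of $\mathcal G\times[m]\times\mathsf Y$. We have $I(z)\ne\emptyset$ exactly when $z\in\hat{\mathcal B}$.

Appending $(u,y)$ to $z$ changes the information state to $F(I(z),u,y)$. Here $F(I,u,y)$ consists of the triples $(G,j,Y')$, with $G=(O,E)$, for which $y\in Y'$, $(j,Y')\in O$, and $(i,Y,U,j)\in E$ for some $(G,i,Y)\in I$ and the cell $U\ni u$. The learned one-step reachable set is
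$$\hat{\mathcal R}(I,u)=\{y:\ F(I,u,y)\ne\emptyset\}.$$

For $\Omega\subseteq\mathcal I$, let $\mathrm{Pre}_k(\Omega)$ be the set of $I$ for which some $u\in\mathcal U_k$ satisfies
$$\hat{\mathcal R}(I,u)\subseteq\mathcal Y_{k+1},\qquad F(I,u,y)\in\Omega\quad\text{for all }y\in\hat{\mathcal R}(I,u).$$
Define $\Omega_k^0=\mathcal I$ and $\Omega_k^{j+1}=\mathrm{Pre}_k(\Omega_{k+1}^j)$. For each $k$, these finite sets decrease in $j$ and become constant. Their limits satisfy
$$\Omega_k=\mathrm{Pre}_k(\Omega_{k+1}).\tag{6}$$
For constant or eventually periodic constraints, finitely many iterations determine all the sets $\Omega_k$.

At time $t$, given the measured record $z_t$ and a horizon $N\ge1$, we optimize over policies $\kappa_0,\dots,\kappa_{N-1}:\mathcal I\to\mathcal Z_u$:
$$\begin{aligned}
\inf_\kappa\ \sup_y\quad&\sum_{k=0}^{N-1}\ell(y_{t+k+1|t},u_{t+k|t})\\
\text{s.t.}\quad&I_{t|t}=I(z_t),\qquad u_{t+k|t}=\kappa_k(I_{t+k|t})\in\mathcal U_{t+k},\\
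&\hat{\mathcal R}(I_{t+k|t},u_{t+k|t})\subseteq\mathcal Y_{t+k+1},\\
&I_{t+k+1|t}=F(I_{t+k|t},u_{t+k|t},y_{t+k+1|t}),\\
&I_{t+N|t}\in\Omega_{t+N}.
\end{aligned}\tag{7}$$
The supremum and the constraints range over all choices $y_{t+k+1|t}\in\hat{\mathcal R}(I_{t+k|t},u_{t+k|t})$. The stage cost $\ell\ge0$ is arbitrary, and the guarantees below hold for any feasible policy.

> **Algorithm 2: Predictive Control with Information States**
>
> **Input:** The inputs of Algorithm 1, the constraints, $N$, $\ell$, and the record $z_{t_0}$.
>
> 1. Compute $\mathcal G$, the sets $\Omega_k$, and $I(z_{t_0})$.
> 2. For $t=t_0,t_0+1,\dots$, select a feasible, nearly optimal policy for (7) and apply $u(t)=\kappa_0(I(z_t))$.
> 3. After each input, measure $y(t+1)$ and update the information state with $F$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $z_{t_0}$ be a measured record of (1).

**(a)** If (7) is feasible at $t_0$, then under Algorithm 2 it is feasible at every $t\ge t_0$. The constraints (2) then hold for all $k\ge t_0$ and all noise sequences in $\mathcal Z_w$ and $\mathcal Z_v$.

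**(b)** Problem (7) is feasible at $t_0$ if and only if the constraints are enforceable on $\hat{\mathcal B}$ from $z_{t_0}$.

**(c)** Enforceability from $z_{t_0}$ on $\mathcal B(0,0)$ is necessary for this feasibility, and enforceability on $\mathcal B(\rho+\omega_T,2\delta)$ is sufficient. If $T\ge T^\star$, enforceability on $\mathcal B(2\rho,2\delta)$ is sufficient.

*Proof.* For a feasible policy, (6) and backward induction show that every predicted state $I_{t+k|t}$ lies in $\Omega_{t+k}$. Conversely, if $I(z_t)\in\Omega_t$, the inputs witnessing (6) define a feasible policy. Thus (7) is feasible exactly when $I(z_t)\in\Omega_t$.

(a) By Theorem 1(a), the measured output $y(t+1)$ lies in $\hat{\mathcal R}(I(z_t),u(t))\subseteq\mathcal Y_{t+1}$. Hence $I(z_{t+1})$ is one of the predicted states and belongs to $\Omega_{t+1}$. Induction on $t$ proves the claim.

(b) Suppose $I(z_{t_0})\in\Omega_{t_0}$. To a record $z$ of length $k$, assign an input witnessing (6) if $I(z)\in\Omega_k$, and any input in $\mathcal U_k$ otherwise. The set $\hat{\mathcal B}$ is closed under taking prefixes. By induction, every extension of $z_{t_0}$ in $\hat{\mathcal B}$ that follows this rule keeps its information state in $\Omega_k$ and satisfies (2).

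Conversely, let $\kappa$ enforce the constraints on $\hat{\mathcal B}$. We claim that $I(z)\in\Omega_k^j$ for every $j$ and every $z\in\hat{\mathcal B}$ of length $k$ that extends $z_{t_0}$ according to $\kappa$. This is trivial for $j=0$. Assume it for $j$, and let $y\in\hat{\mathcal R}(I(z),\kappa(z))$. Then $(z,\kappa(z),y)$ is again such a record. Therefore $y\in\mathcal Y_{k+1}$, and its information state lies in $\Omega_{k+1}^j$. This proves the claim for $j+1$. Since $z_{t_0}\in\hat{\mathcal B}$, we obtain $I(z_{t_0})\in\Omega_{t_0}$.

(c) Enforceability passes from a set of records to each of its subsets. Combine (b) with Theorem 1. ∎

**Remark 2.** Shrinking sets $\mathcal Y_k$ can prescribe a transient and a final accuracy. For $T\ge T^\star$, Algorithm 2 meets every such specification that a model-based output-feedback controller can meet on $\mathcal B(2\rho,2\delta)$. We make no claim about stability of the hidden state.

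## 4. Worst-Case Example

This section shows that no other method can substantially reduce $T^\star$. For zonotopic noise, the example belongs to the model class of [1].

**Theorem 3.** Let $n_x\ge2$, $n_u=n_y=1$ and $\mathcal Z_u=[-1,1]$. Let $\mathcal Z_v$ be a compact interval, and let $\mathcal Z_w$ have type $\gamma$ with $d_w<\eta$. There are a row vector $H$ and constants $L,c,\varepsilon_0>0$ with the following property.

For every $0<\varepsilon\le\varepsilon_0$, there are two systems (1) with $h(x)=Hx$, invariant state set $\mathcal X=\eta\mathbb B$, and $C^\infty$, $L$-Lipschitz maps $f,f'$, whose behaviors $\mathcal B,\mathcal B'$ satisfy:

**(a)** For every $\alpha\in[0,\varepsilon]$, the sets $\mathcal B(\alpha,0)$ and $\mathcal B'(\alpha,0)$ contain the same records of length at most $\exp(c\,\varepsilon^{-\gamma(n_x-1)})$.

**(b)** For some $z\in\mathcal B(0,0)\cap\mathcal B'(0,0)$ and some next input, the exact one-step reachable set of the second system is not contained in the set $\mathcal R^y_{t+1|t}(\varepsilon,\varepsilon)$ of the first.

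**(c)** Some constant constraints are enforceable from $z$ on $\mathcal B(\varepsilon,\varepsilon)$ but not on $\mathcal B'(0,0)$.

*Proof.* We build two finite machines that differ only after a counter overflows. We then embed them in the dynamics so that they operate only while the process noise stays near one extreme point.

*Step 1: the counter.* Let $\mu\ge2$ and $\Gamma=\{0,1,2,\#\}$. For $a,\sigma\in\Gamma$, define
$$g(a,\sigma)=\begin{cases}\#,&\sigma=\#,\\(\sigma\bmod2)+1,&\sigma\ne\#,\ a\in\{2,\#\},\\\sigma\bmod2,&\text{otherwise.}\end{cases}$$
Set $c_{1-\mu}=\dots=c_{-1}=0$, $c_0=\#$, and $c_k=g(c_{k-1},c_{k-\mu})$ for $k\ge1$. Then $c_k=\#$ exactly when $\mu$ divides $k$. The $\mu-1$ symbols before $c_{l\mu}$, reduced modulo 2, are the binary digits of $l\bmod2^{\mu-1}$, least significant first. The symbol 2 marks an outgoing carry. Thus $(c_{k-1},c_k)=(2,\#)$ first occurs at
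$$k=K:=\mu2^{\mu-1}.$$

Let $Q$ consist of the tuples $(j,\sigma,a,\mathrm{fl})\in\mathbb Z_\mu\times\Gamma\times\Gamma\times\{0,1\}$ and one further state $q_\circ$. The entries are a phase, a stored symbol, the previous letter and a flag. The state $q_\circ$ has flag 0 and is fixed by every letter. On the other states, the transition $\tau(q,b)$ for $b\in\Gamma\cup\{\star\}$ first increases $j$ by one and then acts as follows.

- If $b=\star$, it sets $a=\#$ and $\mathrm{fl}=0$. It sets $\sigma=\#$ if the new phase is 0, and $\sigma=0$ otherwise.
- If $b\in\Gamma$ and the new phase is 0, it raises the flag if $b\ne g(a,\sigma)$, and then sets $\sigma=a=b$.
- If $b\in\Gamma$ and the new phase is not 0, it only sets $a=b$.

The transition $\tau'$ is the same, except that it also raises the flag whenever the previous and current letters are $(2,\#)$.

Consider a string ending in $\star b_1\dots b_k$ with all $b_i\in\Gamma$, and put $b_i=c_i$ for $1-\mu\le i\le0$. After this last $\star$, the machine $\tau$ tests $b_i=g(b_{i-1},b_{i-\mu})$ on one residue class of indices modulo $\mu$. Each class is tested for some initial phase. Hence some initial state ends with flag 1 exactly when $b_1\dots b_k\ne c_1\dots c_k$. For $k<K$, the same is true for $\tau'$.

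For a string without $\star$, both machines can end with flag 1 by starting with it. Both can always end with flag 0 by starting at $q_\circ$. We have proved the following.

- **(C1)** For each string of length at most $K$, the set of attainable final flags is the same for $\tau$ and $\tau'$.
- **(C2)** After $\star c_1\dots c_K$, the flag is always 0 under $\tau$. It is 1 under $\tau'$ unless the initial state is $q_\circ$.

*Step 2: placing the states.* Choose $H$ with $\|H\|=1$ that has a unique maximizer $w^\ast$ on $\mathcal Z_w$, and choose $\nu$ with $\|\nu\|=H\nu=1$. There is a constant $C_0$ such that
$$w\in\mathcal Z_w,\quad H(w-w^\ast)\ge-3\varepsilon\quad\Longrightarrow\quad\|w-w^\ast\|\le C_0\varepsilon^\gamma.\tag{8}$$
For a zonotope, this follows by writing $w$ as a convex combination of vertices. For an ellipsoid, it is the bound on the width of a spherical cap after an affine change of variables.

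Put $s=5\varepsilon+C_0\varepsilon^\gamma$ and $r=(\eta-d_w)/5$. Take $\varepsilon_0\le1/20$ small enough that $4s\le r$.

Inside $\ker H\cap\frac r2\mathbb B$, take a cubic grid with Euclidean spacing $4\sqrt{n_x}\,s$ and a number of points of order $s^{1-n_x}$. Enumerate it along a back-and-forth path on which consecutive points are adjacent. Assign 32 consecutive points to the states of each phase, listing the phases in the order $0,\mu-1,1,\mu-2,\dots$, and assign one more point to $q_\circ$. Cyclically consecutive phases are at most two places apart in this list.

For small $\varepsilon_0$, we can thus take $\mu\ge\max\{2,C_1^{-1}s^{1-n_x}\}$ and obtain points $p_q\in\ker H\cap\frac r2\mathbb B$ with
$$\|p_q-p_{q'}\|\ge4s\quad(q\ne q'),\qquad\|p_{\tau(q,b)}-p_q\|\le C_1s.\tag{9}$$
The same bound holds for $\tau'$, and $C_1$ is independent of $\varepsilon$. Since $s=O(\varepsilon^\gamma)$, we have $K\ge2^\mu\ge\exp(c\,\varepsilon^{-\gamma(n_x-1)})$ for a constant $c>0$.

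*Step 3: the dynamics.* Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\Phi_\lambda(x)=\prod_i\psi(x^{(i)}/\lambda)$, where $x^{(i)}$ are the coordinates of $x$.

Assign the six inputs $u_b\in\{\pm0.2,\pm0.6,\pm1\}$ to the letters of $\Gamma\cup\{\star\}$ and a query symbol "?". Let $\chi_b(u)=\psi(20(u-u_b))$ and $\chi=\sum_{b\ne?}\chi_b$. Define
$$\begin{aligned}
\pi(x)&=\Phi_r(x)(x-\nu Hx),\\
\Theta(x,u)&=1-\sum_q\Phi_\varepsilon(x-p_q)\big(\chi(u)-\mathrm{fl}(q)\chi_?(u)\big),\\
f(x,u)&=\pi(x)+\sum_q\sum_{b\ne?}\Phi_s(x-p_q)\,\psi(10(u-u_b))\big(p_{\tau(q,b)}-\pi(x)\big)\\
&\qquad-4\varepsilon\,\Theta(x,u)\,\nu-w^\ast .
\end{aligned}$$
Define $f'$ in the same way with $\tau'$. Both maps are $C^\infty$. At any point, at most one term of each sum is nonzero, and $0\le\Theta\le2$.

On the support of $\Phi_s(\cdot-p_q)$, we have $\Phi_r=1$ and $\|\pi(x)-p_q\|\le4s$. By (9), the derivative of $\Phi_s$, which is $O(1/s)$, multiplies a vector of size $O(s)$. Similarly, the derivative of $\Phi_\varepsilon$ is multiplied by $4\varepsilon$. All other derivatives are uniformly bounded, so $f$ and $f'$ have a Lipschitz constant independent of $\varepsilon$.

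The first line of $f$ is a convex combination of $\pi(x)$ and a point $p_q$. It lies in $\ker H$ and has norm at most $4r$. Therefore
$$\|f(x,u)+w\|\le4r+9\varepsilon+d_w\le\eta\qquad\text{for all }w\in\mathcal Z_w+\varepsilon\mathbb B.$$
The same holds for $f'$, so $\mathcal X$ is invariant even under the enlarged noise.

*Step 4: the runs.* Consider an $\alpha$-run with $\alpha\le\varepsilon$. Write $\tilde w(k)=w(k)-w^\ast$ and $\Theta_k=\Theta(x(k),u(k))$. Then
$$Hx(k+1)=-4\varepsilon\Theta_k+H\tilde w(k),\qquad H\tilde w(k)\le\varepsilon.\tag{10}$$

Say that $x$ is *at site $q$* if $\|x-p_q\|<2\varepsilon$, which implies $Hx>-2\varepsilon$. If $x(k)$ is at no site, then $\Theta_k=1$. If $\Theta_k\ge1$, then (10) shows that $x(k+1)$ is at no site. Hence
$$\Theta_k\ge1\quad\Longrightarrow\quad\Theta_j=1\text{ for all }j>k.\tag{11}$$

Call step $k$ *active* if $\Theta_k<1$. This means that $x(k)=p_q+e$ with $\Phi_\varepsilon(e)\chi(u(k))>0$. The input is then within $0.1$ of a unique $u_b$ with $b\ne?$, and
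$$x(k+1)=p_{\tau(q,b)}+e^+,\qquad e^+=\tilde w(k)-4\varepsilon\big(1-\Phi_\varepsilon(e)\chi(u(k))\big)\nu .\tag{12}$$
If $x(k+1)$ is at a site, then $H\tilde w(k)\ge He^+>-2\varepsilon$. Writing $w(k)$ as a point of $\mathcal Z_w$ plus a vector of norm at most $\varepsilon$, we obtain from (8) that
$$\|e^+\|\le C_0\varepsilon^\gamma+\varepsilon+4\varepsilon=s.$$
By (9), that site can only be $\tau(q,b)$. The same statements hold for $f'$ with $\tau'$.

Now fix the inputs and noises of a run of length at most $K$ of either system. If $x(0)$ is at no site, all $\Theta_k$ equal 1. By (10), the other system produces the same record from $x(0)$.

Otherwise, write $x(0)=p_{q_0}+e_0$ with $\|e_0\|<2\varepsilon$. The recursion for the offsets in (12) involves neither the site nor the transition rule. Therefore the offsets, the letters read, and the first inactive step $l$, if there is one, depend neither on $q_0$ nor on the system. The same is true of $Hx(0)=He_0$, of $\Theta_k$ for $k<l$, and, by (11), of $\Theta_k$ for $k>l$.

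The remaining value $\Theta_l$ depends on $q_0$ and the system only through the flag reached after $l\le K$ letters. By (C1), some initial state $q_0'$ of the other machine reaches the same flag. Starting the other system at $p_{q_0'}+e_0$ then gives the same record. If all steps are active, $q_0'=q_0$ suffices. This proves (a).

*Step 5: separation.* Let $z$ have the inputs $u_\star,u_{c_1},\dots,u_{c_K}$ and the constant output $\min\mathcal Z_v$. Both systems generate $z$ from any $p_q$ with $w\equiv w^\ast$. Put
$$\underline y=\min_{w\in\mathcal Z_w}H(w-w^\ast)+\min\mathcal Z_v .$$
By (C2), the second system can finish $z$ at a point $p_q$ with flag 1. The input $u_?$ then gives $\Theta=2$, so the next output can be $\underline y-8\varepsilon$.

Consider an $\varepsilon$-run of the first system whose inputs are within $\varepsilon$ of those of $z$, followed by $u_?$ repeatedly. In its first $K+1$ steps, $\chi_?=0$. If one of these steps is inactive, (11) applies. If all are active, (C2) shows that $x(K+1)$ is at a site with flag 0 or at no site. In either case, $\Theta_k=1$ for all $k\ge K+1$.

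By (10), every record in $\mathcal B(\varepsilon,\varepsilon)$ that extends $z$ with the input $u_?$ has all its new outputs at least $\underline y-6\varepsilon$. This proves (b). Taking $\mathcal U_k=\{u_?\}$ and $\mathcal Y_k=[\underline y-7\varepsilon,\infty)$ proves (c). ∎

To compare with Theorem 1, take $\varepsilon=2\rho\le\varepsilon_0$, $\delta\le\rho$ and $T\le\exp(c\,\varepsilon^{-\gamma(n_x-1)})$. By (a), a finite $\delta$-net of the common records satisfies Assumption 2 for both systems. By (b), no method given these data can guarantee (4) for both. By (c), no controller can be both safe whenever it reports feasibility and feasible whenever the constraints are enforceable on $\mathcal B(2\rho,2\delta)$. Knowledge of $H$, $L$, $n_x$ and the noise sets does not help.

Thus, in the setting of Theorem 3, the least record length that suffices for all systems and data obeying Assumptions 1 and 2 satisfies
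$$\log T\asymp\rho^{-\gamma(n_x-1)}\qquad(\rho\to0,\ \delta\le\rho).$$

**Remark 3.** The margin in Assumption 2 cannot be set to zero. Take $\mathcal X=[-4,4]$, no noise, no dependence on the input, and $h(x)=x-\max\{-2,\min\{x,2\}\}$. Let $f_\theta$ be the increasing piecewise linear map through
$$(-4,-3),\quad(-2,-\tfrac32),\quad(0,\theta),\quad(\tfrac32,2),\quad(4,4).$$
For $\theta=-1$, the first $T$ iterates of $-2$ and the first $T$ preimages of $2$ lie in $[-2,2]$. The same holds for sufficiently small $\theta>0$, because $f_0$ fixes 0.

In both systems, a run of length at most $T$ that starts below $-2$ follows the common part of the maps until it enters $[-2,2]$, and then stays there. The same holds backward in time for a run that ends above $2$. All other runs, including the one from $-2$, have zero output. The records therefore agree up to length $T$.

However, for $\theta>0$ the output travels from $-2$ to values arbitrarily close to $2$, whereas no $1$-run of $f_{-1}$ leaves $[-4,0]$. Without a margin, no finite $T$ can guarantee even $\mathcal B(0,0)\subseteq\hat{\mathcal B}\subseteq\mathcal B(1,1)$.

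## 5. Conclusion

For systems with bounded state, we showed that finitely many sufficiently long records, covering the behavior with a positive noise margin, determine the output reachable sets at all times up to small perturbations. The associated predictive controller is recursively feasible. It is feasible whenever a model-based controller can enforce the constraints under those perturbations.

Compared with [1], the output map and the exact state dimension may be unknown, smoothness is not needed, and feasibility is required only once. The price is the loss of convexity and, in the worst case, very long records. Theorem 3 shows that the latter cost is unavoidable in the bounded-noise model.

Three questions remain open here: the exact order of the threshold for noise sets with empty interior, whether stationary noise statistics permit shorter records, and which structural assumptions allow an efficient implementation.
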